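\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Strong convergence of the regularized Newton dynamic without viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a maximal monotone operator on a real Hilbert space, with at least
one zero. We study the regularized Newton dynamic
\[
v(t)\in Ax(t),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,
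\]
when the parameter $\lambda(t)$ is a function of the residual $\|v(t)\|$. We
prove that if $\lambda(t)$ is proportional to $\|v(t)\|$, then every trajectory
converges \emph{strongly} to a zero of $A$, and the residual decays exactly like
$e^{-t}$. The system is autonomous, it contains no Tikhonov term, and nothing
more is assumed about $A$. Among the laws $\lambda=c\|v\|^{\theta}$, only
$\theta=1$ ensures strong convergence. For $\theta<1$ the convergence may be
only weak, and for $\theta>1$ it may fail in the plane, in both cases for the
gradient of a $C^\infty$ convex function. Strong convergence persists under
perturbation of the data and under time discretization. In particular, Polyak's
damped regularized Newton iteration converges in norm for sufficiently smooth
convex functions.
\end{abstract}

\maketitle

\section{Introduction}

In what follows, $\Hs$ denotes a real Hilbert space,
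$A:\Hs\rightrightarrows\Hs$ a maximal monotone operator, $J_\mu=(I+\mu A)^{-1}$
its resolvent, and $C=A^{-1}(0)$ the solution set of the problem
\[
(\mathcal P)\qquad\text{find }x\in\Hs\text{ such that }0\in Ax.
\]
The model case is $A=\partial\Phi$, with $\Phi$ closed, convex and proper. We ask
when a Newton-like method for $(\mathcal P)$ converges in norm.

The regularized Newton dynamic of Attouch and Svaiter \cite{AS} is
\[
{\rm (RN)}\qquad v(t)\in Ax(t),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0 .
\]
If $A$ is a differentiable map $F$, it reads
$\dot x=-(F'(x)+\lambda I)^{-1}F(x)$, so that $\lambda>0$ is a
Levenberg--Marquardt parameter. When $\lambda(\cdot)$ is prescribed in advance,
is bounded, and does not tend to zero too fast, the trajectories converge weakly
to a point of $C$ \cite{AS}. The critical size is $e^{-t}$. Attouch and Baillon
\cite{AB}, adapting Baillon's counterexample \cite{Bai}, showed that the
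convergence need not be strong. The proximal point algorithm \cite{Gu} and FISTA
\cite{BT2} have the same defect.

The usual remedy is to pull the trajectory toward a reference point. Abbas
\cite{Ab} added a slowly vanishing viscosity term $\varepsilon(t)x(t)$ to (RN),
for $A=\partial\Phi$ and constant $\lambda$. Under suitable conditions on
$\varepsilon(\cdot)$, the trajectories then converge weakly to the solution of
minimal norm. They converge strongly if $\nabla\Phi$ has a Lipschitz constant
smaller than $\lambda$, or if the viscosity acts on $x+v/\lambda$ instead of $x$.
The Tikhonov flows of \cite{CPS}, the continuous Newton methods of \cite{Ra} and
the projection method of \cite{SS} also use a reference point. For (RN) itself,
strong convergence is obtained in \cite{AB} under particular assumptions on $A$
or on the prescribed function $\lambda(\cdot)$. For instance, if
$\lambda(t)=\lambda_0e^{-t}$, then $x+v/\lambda$ is constant and the trajectory
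is just a Tikhonov path.

In practice $\lambda$ is computed from the current state, most often as a power
of the residual. The exponent $1$ is used in \cite{LFQY}, \cite{Po1}, \cite{Po2},
in pseudo-transient continuation \cite{KK}, and in \cite{Do}, where it gives a
global linear rate for quasi-self-concordant functions in finite dimension. The
exponent $1/2$ is used in \cite{Mi}, \cite{DN}. Closed-loop versions of (RN) are
studied in \cite{ARS}, \cite{AAS}, \cite{LJ}. The systems of \cite{AAS} and
\cite{LJ} correspond to exponents less than $1$, and for a general $A$ only their
weak convergence is proved. Closed-loop laws and algorithms are also among the
questions that conclude \cite{Ab}.

These considerations lead us to the autonomous system
\[
{\rm (RN)}_\rho\qquad v(t)\in Ax(t),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,
\qquad \lambda(t)=\frac{\|v(t)\|}{\rho(\|v(t)\|)} .
\]
Throughout, \emph{$\rho:\,]0,+\infty[\,\to\,]0,+\infty[$ is monotone and of class
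$C^1$}, and we set $\rho_0=\lim_{s\to0}\rho(s)\in[0,+\infty]$. The law
$\lambda=c\|v\|^\theta$ corresponds to $\rho(s)=s^{1-\theta}/c$. When
$C\ne\emptyset$, we show that the convergence of the trajectories is decided by
$\rho_0$.
\begin{itemize}
\item If $0<\rho_0<+\infty$, every trajectory converges strongly, and $\|v(t)\|$
is equivalent to a multiple of $e^{-t}$. This is our main result, Theorem
\ref{main}.
\item If $\rho_0=0$, every trajectory converges weakly, but strong convergence
fails for some smooth convex function (Theorem \ref{sub}). This answers a
question of Attouch, Marques Alves and Svaiter \cite[Section 3.3]{AAS}.
\item If $\rho_0=+\infty$, some smooth convex function on $\R^2$ has a bounded
trajectory without a limit (Theorem \ref{super}).
\end{itemize}
Thus the classical choice $\lambda=\|v\|/r$ gives, for every solvable monotone
inclusion, the strong convergence of Tikhonov's method together with the residual
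decay of Newton's flow.

Here is the idea, for a constant $\rho\equiv r$. As in \cite{AS} and \cite{Ab},
we use the Minty variable $y=x+v/\lambda$. The feedback makes it equal to
\[
y=x+r\frac{v}{\|v\|},
\]
so that $y$ stays at distance $r$ from $x$. The equation forces $y$ to move
straight toward $x$, like the rear wheel of a bicycle. By monotonicity, when $y$
travels a length $\ell$, its squared distance to any solution drops by at least
$2r\ell$. Hence $y$ has finite length, and has a limit $y_\infty$. Since
$x=J_{1/\lambda}y$, the trajectory is asymptotic to the Tikhonov path centered at
$y_\infty$. In this sense the system produces its own reference point, and finds
the critical size $e^{-t}$ by itself. The length estimate is of the kind used by
Br\'ezis \cite{Br} and Moreau \cite{Mo} when $C$ contains a ball. Here the
feedback makes that assumption unnecessary.

Section 2 deals with the Cauchy problem. Section 3 contains the strong
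convergence theorem and its version for perturbed data. Section 4 treats the
other feedback laws. In Section 5 we prove the strong convergence of Polyak's
damped iteration, and of a proximal Newton method which requires no knowledge of
the constants of the problem.

\section{Existence and Uniqueness of Global Solutions}

\subsection{Definition of strong solutions}

Let $v_0\in Ax_0$. We assume $v_0\neq0$, since otherwise $x_0$ solves
$(\mathcal P)$. A strong global solution, or \emph{trajectory}, of
${\rm(RN)}_\rho$ is a pair of locally absolutely continuous functions
$x,v:[0,+\infty[\,\to\Hs$ such that $(x(0),v(0))=(x_0,v_0)$,
$v(t)\in Ax(t)\setminus\{0\}$ for all $t$, and the differential equation holds
almost everywhere.

\subsection{Estimates for the open-loop system}

We rely on the following result.

\begin{thm}[Attouch--Svaiter \cite{AS}]\label{open}
Let $\lambda:[0,T]\to\,]0,+\infty[$ be absolutely continuous, and
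$v_0\in Ax_0$. Then {\rm(RN)} has a unique absolutely continuous solution $(x,v)$
on $[0,T]$ with initial value $(x_0,v_0)$.
\end{thm}

\begin{lem}\label{apriori}
Any absolutely continuous solution of {\rm(RN)}, with $\lambda(\cdot)>0$,
satisfies almost everywhere
\begin{equation}\label{ap1}
\lambda^2\|\dot x\|^2+\|\dot v\|^2\le\|v\|^2,\qquad \ps{v}{\dot v}\le0,\qquad
\ps{v}{\dot x}\le0 .
\end{equation}
In particular $\|v(\cdot)\|$ is nonincreasing, and $\|v(t)\|\ge\|v_0\|e^{-t}$.
\end{lem}

\begin{proof}
Monotonicity, applied to difference quotients, gives $\ps{\dot x}{\dot v}\ge0$.
We obtain \eqref{ap1} by squaring the relation $-v=\lambda\dot x+\dot v$, and by
taking its scalar product with $\dot v$ and with $\dot x$. The last assertions
follow from $-\|v\|^2\le\ps{v}{\dot v}\le0$.
\end{proof}

\begin{lem}\label{compare}
For $i=1,2$, let $b_i\in\Hs$, and let $(x_i,v_i)$ solve {\rm(RN)} on $[0,T]$ for
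the operator $A+b_i$ and a Lipschitz parameter $\lambda_i$. Assume that
$1/K\le\lambda_i\le K$, $|\dot\lambda_i|\le K$ and $\|v_i(0)\|\le K$. Write
$\Delta x=x_1-x_2$, and similarly for the other quantities. Then, with $K'$
depending only on $K$ and $T$,
\begin{equation}\label{gron}
\|\Delta x(t)\|+\|\Delta v(t)\|\le K'\Big(\|\Delta x(0)\|+\|\Delta v(0)\|
+\|\Delta b\|+\int_0^t|\Delta\lambda|\Big)\qquad(0\le t\le T).
\end{equation}
\end{lem}

\begin{proof}
Set $w=\lambda_1\Delta x+\Delta v$. Since
$\ps{\Delta x}{\Delta v-\Delta b}\ge0$, both $\lambda_1\|\Delta x\|$ and
$\|\Delta v-\Delta b\|$ are at most $\|w-\Delta b\|$. Subtracting the two
equations gives
\[
\dot w=\dot\lambda_1\Delta x-\Delta v-\Delta\lambda\,\dot x_2 ,
\]
and $\|\dot x_2\|\le K^2$ by \eqref{ap1}. Hence
$\|\dot w\|\le(K^2+2)(\|w\|+\|\Delta b\|+|\Delta\lambda|)$, and Gronwall's lemma
yields \eqref{gron}.
\end{proof}

\subsection{Global existence and uniqueness results}

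\begin{thm}\label{exist}
For every $v_0\in Ax_0$ with $v_0\ne0$, the system ${\rm(RN)}_\rho$ has a unique
strong global solution. On each bounded time interval, the solution for the
operator $A+b$ depends continuously on $(x_0,v_0,b)$, for the uniform norm.
\end{thm}

\begin{proof}
Fix $T>0$. On $S=[\|v_0\|e^{-T},\|v_0\|]$, the function $\alpha(s)=s/\rho(s)$ is
positive and has a Lipschitz constant $L_\alpha$. Let $\Lambda$ be the set of
functions from $[0,T]$ to $\alpha(S)$ which are Lipschitz with constant
$L_\alpha\|v_0\|$. It is complete for the uniform distance.

For $\lambda\in\Lambda$, let $(x,v)$ be given by Theorem \ref{open}, and put
$\mathcal T\lambda=\alpha(\|v(\cdot)\|)$. By Lemma \ref{apriori}, $\mathcal T$
maps $\Lambda$ into itself, and the solutions of ${\rm(RN)}_\rho$ on $[0,T]$
correspond exactly to its fixed points. By Lemma \ref{compare},
\[
|\mathcal T\lambda_1(t)-\mathcal T\lambda_2(t)|\le
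L_\alpha K'\int_0^t|\lambda_1-\lambda_2| .
\]
So $\mathcal T^n$ is Lipschitz with constant $(L_\alpha K'T)^n/n!$, and
$\mathcal T$ has exactly one fixed point. As $T$ is arbitrary, the first
assertion follows.

For nearby data, the residuals remain on $[0,T]$ in a fixed compact subinterval
of $]0,+\infty[$. Hence \eqref{gron} applies with a uniform constant, and
$|\Delta\lambda|$ is at most a constant times $\|\Delta v\|$. Gronwall's lemma
gives the continuous dependence.
\end{proof}

\section{Asymptotic analysis and convergence properties}

\subsection{Preliminary results}

We use three classical properties of resolvents; see \cite{BC}, \cite{Br}, or
\cite[Proposition 1.1 and Lemma 1.3]{AAS}.
\begin{itemize}
\item[(R1)] $J_\mu$ and $I-J_\mu$ are nonexpansive, and $J_\mu(x+\mu v)=x$ when
$v\in Ax$.
\item[(R2)] $\mu\mapsto J_\mu y$ is continuous on $]0,+\infty[$, and
$\mu\mapsto\|y-J_\mu y\|$ is nondecreasing.
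\item[(R3)] If $C\neq\emptyset$, then $J_\mu y\to\proj_Cy$ strongly as
$\mu\to+\infty$.
\end{itemize}

To a trajectory of ${\rm(RN)}_\rho$ we attach the functions of time
\[
s=\|v\|,\qquad u=\frac vs,\qquad r=\rho(s),\qquad p=1+\frac{\dot s}{s},\qquad
y=x+\frac v\lambda=x+ru,
\]
and, for $z\in\Hs$,
\[
a_z=\ps{x-z}{u},\qquad
V_z=\tfrac12\|x-z\|^2+ra_z=\tfrac12\big(\|y-z\|^2-r^2\big).
\]
Except for $p$, they are locally Lipschitz. By (R1), $x=J_{1/\lambda}y$. If
$z\in C$, then $a_z\ge0$ by monotonicity.

\begin{lem}\label{polar}
We have $0\le p\le1$ almost everywhere, and
\begin{equation}\label{sformula}
s(t)=s(0)\exp\Big(-t+\int_0^tp\Big).
\end{equation}
Moreover, for every $z\in\Hs$ and almost every $t$,
\begin{align}
\dot y&=(\dot r-rp)\,u,\label{ydot}\\
\frac{d}{dt}\,\tfrac12\|y-z\|^2&=(\dot r-rp)(r+a_z),\label{fejer}\\
\dot V_z&=\dot r\,a_z-rp\,(r+a_z).\label{Vdot}
\end{align}
\end{lem}

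\begin{proof}
By \eqref{ap1}, $-s\le\dot s\le0$, that is, $0\le p\le1$. Formula
\eqref{sformula} restates the definition of $p$. Since
$\dot v+v=s(\dot u+pu)$, dividing the equation by $\lambda=s/r$ gives
$\dot x+r\dot u+rpu=0$. This is \eqref{ydot}. The other two formulas follow,
because $\ps{y-z}{u}=r+a_z$.
\end{proof}

\subsection{Strong convergence}

We can now state our main result.

\begin{thm}\label{main}
Assume that $C\ne\emptyset$ and $0<\rho_0<+\infty$. Then, for every trajectory of
${\rm(RN)}_\rho$, the following properties hold as $t\to+\infty$.
\begin{itemize}
\item[(i)] \emph{Finite length:} $\int_0^{+\infty}\|\dot y\|\,dt<+\infty$, so
that $y(t)$ has a strong limit $y_\infty$.
\item[(ii)] \emph{Newton rate:} $e^t\|v(t)\|$ is nondecreasing and has a finite
limit.
\item[(iii)] \emph{Strong convergence:} $\|x(t)-J_{1/\lambda(t)}y_\infty\|\to0$,
and $x(t)$ converges strongly to $x_\infty=\proj_Cy_\infty$.
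\end{itemize}
If $\lambda=\|v\|/r$ with a constant $r>0$, and $D=\dist(x_0,C)$, then
\begin{equation}\label{explicit}
\int_0^{+\infty}\|\dot y\|\,dt\le D+\frac{D^2}{2r},\qquad
\|v(t)\|\le\|v_0\|\exp\Big(-t+\frac Dr+\frac{D^2}{2r^2}\Big).
\end{equation}
\end{thm}

\begin{proof}
Since $s(\cdot)$ and $\rho$ are monotone, $r(\cdot)$ is monotone, with values
between $\rho(\|v_0\|)$ and $\rho_0$. It is therefore bounded, bounded away from
zero, and $\Gamma:=\int_0^{+\infty}|\dot r|\,dt$ is finite.

Take $z\in C$, and set $N=\|y-z\|$. We have $r\le r+a_z\le N$, and
\eqref{fejer} gives
\begin{equation}\label{key}
N\dot N\le|\dot r|\,N-r^2p .
\end{equation}
First, $\dot N\le|\dot r|$, so that $N\le N(0)+\Gamma$. Then integration of
\eqref{key} yields
\[
\int_0^{+\infty}r^2p\,dt\le\tfrac12N(0)^2+\Gamma\,(N(0)+\Gamma).
\]
Hence $p$ is integrable. Item (i) follows from \eqref{ydot}, and item (ii) from
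\eqref{sformula}. In particular $\lambda=s/r\to0$. By (R1),
\[
\|x(t)-J_{1/\lambda(t)}y_\infty\|\le\|y(t)-y_\infty\|\to0,
\]
and (R3) completes the proof of (iii).

If $r$ is constant, choose $z=\proj_Cx_0$. Then $V_z\ge0$, and
$\dot V_z\le-r^2p$ by \eqref{Vdot}. Thus
$r^2\int_0^{+\infty}p\,dt\le V_z(0)\le\frac12D^2+rD$. Together with
\eqref{sformula} and \eqref{ydot}, this gives \eqref{explicit}.
\end{proof}

\noindent\textbf{Example.} Take $\lambda=\|v\|/r$. If $A$ is the identity of
$\R$, then $\log s+s/r+t$ is constant, and $e^t\|v(t)\|\to\|v_0\|e^{D/r}$. If $A$
is the rotation of angle $\pi/2$ in $\R^2$, then $\dot s/s=-1/(1+\lambda^2)$, so
that $\log s+s^2/(2r^2)+t$ is constant, and
$e^t\|v(t)\|\to\|v_0\|e^{D^2/(2r^2)}$. Each of the two terms in the exponent of
\eqref{explicit} therefore occurs.

\subsection{Perturbed data}

Tikhonov's method is also used because it tolerates errors in the data. The
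dynamic shares this property if it is stopped when the residual reaches a
threshold somewhat above the noise level. The perturbed operator need not have a
zero.

\begin{thm}\label{noise}
Assume that $C\neq\emptyset$ and $\rho\equiv r$. Let $x_\infty$ be the limit of
the trajectory issued from $(x_0,v_0)$. For small $\delta>0$, let
$\|b_\delta\|\le\delta$, and let $(x_\delta,v_\delta)$ be the trajectory for
$A+b_\delta$ issued from $(x_0,v_0+b_\delta)$. Choose $\eta_\delta>0$ such that
$\eta_\delta\to0$ and $\delta/\eta_\delta\to0$ as $\delta\to0$, and set
$T_\delta=\inf\{t\ge0:\|v_\delta(t)\|\le\eta_\delta\}$. Then, as $\delta\to0$,
\[
T_\delta=\log(1/\eta_\delta)+O(1),\qquad \|x_\delta(T_\delta)-x_\infty\|\to0 .
\]
\end{thm}

\begin{proof}
Put $z=x_\infty$ and $\kappa=\delta/\eta_\delta$. Write
$a^\delta,V^\delta,p^\delta$ for the functions $a_z,V_z,p$ of the perturbed
trajectory. Monotonicity gives $\ps{x_\delta-z}{v_\delta-b_\delta}\ge0$. Hence,
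on $[0,T_\delta[$,
\begin{equation}\label{lowerV}
a^\delta\ge-\kappa\|x_\delta-z\|,\qquad
V^\delta\ge\tfrac14\|x_\delta-z\|^2-r^2\kappa^2 .
\end{equation}
Let $K=\frac12\|x_0-z\|^2+r\|x_0-z\|$, so that $V^\delta(0)\le K$. If $\delta$ is
small, \eqref{lowerV} shows that $a^\delta\ge-r/2$ whenever $V^\delta\le K+1$.
At such times $\dot V^\delta\le-r^2p^\delta/2$, by \eqref{Vdot}. Consequently
$V^\delta$ never reaches $K+1$ on $[0,T_\delta[$. It is nonincreasing there, and
\[
\frac{r^2}{2}\int_0^{T_\delta}p^\delta\,dt\le K+r^2\kappa^2 .
\]
By \eqref{sformula}, $T_\delta$ is finite and equals $\log(1/\eta_\delta)+O(1)$.

Now fix $t$. For small $\delta$ we have $t<T_\delta$, and therefore
\[
\tfrac14\|x_\delta(T_\delta)-z\|^2\le V^\delta(t)+r^2\kappa^2 .
\]
By Theorem \ref{exist}, the right-hand side tends to $V_z(t)$ as $\delta\to0$.
Finally $V_z(t)\to0$ as $t\to+\infty$, because $x(t)\to z$ strongly.
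\end{proof}

\section{Other feedback laws}

We now show that the assumption $0<\rho_0<+\infty$ is necessary. We call
$\Phi:\Hs\to\R$ \emph{smooth} if it is of class $C^\infty$ and each of its
derivatives of order at least one is bounded on $\Hs$. When $A=\nabla\Phi$,
the function $\Phi(x(\cdot))$ is nonincreasing, by \eqref{ap1}.

\subsection{A family of convex functions}

Both counterexamples come from the following lemma. It prescribes a sequence of
sublevel sets approximately, and makes the gradient as small as we wish on them.

\begin{lem}\label{build}
Let $(\ell_j)_{j\ge1}$ be continuous affine functions on $\Hs$ with
$\ell_j(0)\le0$ and $\|\nabla\ell_j\|\le2$. Let $(\eta_n)$ and $(\sigma_n)$ be
sequences of positive numbers. There exist a smooth convex function $\Phi\ge0$
with $\Phi(0)=0$, and positive numbers $c_n$ decreasing to $0$, such that for
every $n\ge1$:
\begin{itemize}
\item[(a)] if $\|z\|\le2$ and $\ell_j(z)\le0$ for all $j\le n$, then
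$\Phi(z)\le c_n$;
\item[(b)] if $\Phi(x)\le c_n$, then $\ell_j(x)\le\eta_n$ for all $j\le n$, and
$\|\nabla\Phi(x)\|\le\sigma_n$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a convex $C^\infty$ function $\psi:\R\to\R$ which vanishes on $]-\infty,0]$,
is positive on $]0,+\infty[$, and has derivative $1$ on $[1,+\infty[$. Set
$L=8\sup\psi''$. Starting from $\beta_1=c_0=1$, define
\[
c_n=\min\Big\{\frac{c_{n-1}}2,\ \beta_n\psi(\eta_n),\ \frac{\sigma_n^2}{2L}\Big\},
\qquad \beta_{n+1}=\min\Big\{\frac{\beta_n}2,\ \frac{c_n}8\Big\},
\qquad \Phi=\sum_{j\ge1}\beta_j\,\psi\circ\ell_j .
\]
We have $0\le\psi(\ell_j(x))\le2\|x\|$. For $m\ge1$, the $m$-th derivative of
$\psi\circ\ell_j$ is bounded by $2^m\sup|\psi^{(m)}|$. As $\sum\beta_j\le2$, the
function $\Phi$ is smooth, convex and nonnegative, $\Phi(0)=0$, and $\nabla\Phi$
is $L$-Lipschitz. In particular $\|\nabla\Phi\|^2\le2L\Phi$.

In case (a), $\Phi(z)\le4\sum_{j>n}\beta_j\le8\beta_{n+1}\le c_n$. In case (b),
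for $j\le n$ we have $\beta_n\psi(\ell_j(x))\le\Phi(x)\le\beta_n\psi(\eta_n)$,
whence $\ell_j(x)\le\eta_n$. Moreover
$\|\nabla\Phi(x)\|^2\le2Lc_n\le\sigma_n^2$.
\end{proof}

\subsection{The case $\rho_0=0$}

As in Baillon's example \cite{Bai}, the trajectory will turn through infinitely
many directions while losing little of its norm. To guide it we use the Gaussian
curve, which Bauschke and Tung \cite{BT1}, \cite{BT2} employ in their
counterexamples for first-order methods.

\begin{thm}\label{sub}
Assume that $\rho_0=0$.
\begin{itemize}
\item[(i)] If $C\ne\emptyset$, then along every trajectory $v(t)\to0$ and
$x(t)-y(t)\to0$ strongly, and $x(t)$ converges weakly to a point of $C$.
\item[(ii)] If $\Hs$ has infinite dimension, there are a smooth convex function
$\Phi$ with a minimizer, and a trajectory for $A=\nabla\Phi$, such that neither
$x(t)$ nor $y(t)$ converges strongly.
\end{itemize}
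\end{thm}

\begin{proof}
The function $\rho$ is nondecreasing, so that $\dot r\le0$. By \eqref{fejer},
\begin{equation}\label{fej2}
\frac d{dt}\,\tfrac12\|y-z\|^2\le-r^2p\le0\qquad\text{whenever }a_z\ge0 .
\end{equation}

(i) For $z\in C$, \eqref{fej2} shows that $\|y(t)-z\|$ has a limit, and that
$r^2p$ is integrable. If $s(t)$ did not tend to zero, $r$ would be bounded away
from zero, and $p$ would be integrable. By \eqref{sformula} this is a
contradiction. Thus $v(t)\to0$, and $\|x(t)-y(t)\|=r(t)\to0$. The graph of $A$ is
sequentially closed for the weak--strong topology, so every weak sequential
cluster point of $y(\cdot)$ belongs to $C$. By Opial's lemma, $y(t)$ converges
weakly to a point of $C$, and so does $x(t)$.

(ii) Let $(f_k)_{k\ge0}$ be an orthonormal sequence, and
\[
\xi(\tau)=e^{-\tau^2}\sum_{k\ge0}\sqrt{2^k/k!}\;\tau^kf_k,\qquad
\text{so that}\quad\ps{\xi(\tau)}{\xi(\tau')}=e^{-(\tau-\tau')^2}.
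\]
Set $\tau_1=0$, $\tau_{n+1}=\tau_n+1/(20n)$, $\xi_n=\xi(\tau_n)$ and
$\delta_n=\|\xi_n-\xi_{n+1}\|$. Then $\tau_n\to+\infty$ and
$\delta_n^2\le1/(200n^2)$, so that $\sum\delta_n^2\le1/100$. Define
\[
\ell_j(x)=\ps{x-\xi_j}{\xi_j-\xi_{j+1}} .
\]
We have $\ell_j(0)=-\delta_j^2/2$, $\ell_j(\xi_j)=0$, and for $n>j$,
\[
\ell_j(\xi_n)=\ell_j(0)+e^{-(\tau_n-\tau_j)^2}-e^{-(\tau_n-\tau_{j+1})^2}<0 .
\]
Apply Lemma \ref{build} with $\eta_n=\delta_n^2$, and with $\sigma_n$ so small
that $\rho(\sigma_n)\le\delta_n$. By (a), $\Phi(\xi_n)\le c_n$ for all $n$. Since
$\ell_2(\xi_1)=e^{-1/400}+e^{-1/1600}-e^{-9/1600}-1>0$, the point $\xi_1$ does
not minimize $\Phi$. We consider the trajectory issued from $x_0=\xi_1$.

By (i) and convexity, $0<\Phi(x(t))\le\|v(t)\|\,\|x(t)\|\to0$. The times
\[
t_n=\min\{t\ge0:\Phi(x(t))\le c_n\}
\]
are therefore well defined, nondecreasing, and tend to $+\infty$. Also $t_1=0$.
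By (b), $r(t_n)\le\delta_n$ and $\ell_n(x(t_n))\le\delta_n^2$. Hence
$\ell_n(y(t_n))\le2\delta_n^2$, and
\[
\|y(t_n)-\xi_{n+1}\|^2=\|y(t_n)-\xi_n\|^2+2\ell_n(y(t_n))+\delta_n^2
\le\|y(t_n)-\xi_n\|^2+5\delta_n^2 .
\]
For $t_n\le t<t_{n+1}$ we have $\Phi(x(t))>c_{n+1}\ge\Phi(\xi_{n+1})$, so that
$a_{\xi_{n+1}}(t)\ge0$ by convexity. By \eqref{fej2},
$\|y(t_{n+1})-\xi_{n+1}\|\le\|y(t_n)-\xi_{n+1}\|$. As
$\|y(0)-\xi_1\|=r(0)\le\delta_1$, we obtain by induction
\[
\|y(t_n)-\xi_n\|^2\le\delta_1^2+5\sum_j\delta_j^2<\frac1{16}\qquad(n\ge1).
\]
For fixed $n$, $\|\xi_m-\xi_n\|\to\sqrt2$ as $m\to\infty$. Thus $(y(t_n))$ is not
a Cauchy sequence. Since $x-y\to0$, neither is $(x(t_n))$.
\end{proof}

For $q=2$, the next statement provides the counterexample asked for in
\cite[Section 3.3]{AAS}. The other integer values of $q$ give the systems of
\cite{LJ}.

\begin{cor}
Let $q\ge1$, $\kappa>0$, and let $\Hs$ have infinite dimension. There is a smooth
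convex function $\Phi$ with a minimizer such that, for $A=\nabla\Phi$, the
large-step system
\[
\dot Y+Y-J_{\mu}Y=0,\qquad \mu\,\|Y-J_{\mu}Y\|^{q-1}=\kappa,
\]
has a solution $(Y,\mu)$ for which $Y$ converges weakly but not strongly.
\end{cor}

\begin{proof}
Apply Theorem \ref{sub} with $\rho(s)=(\kappa s)^{1/q}$, and set
$\mu=1/\lambda=r/s$. Then $y-J_\mu y=ru$ and $\mu r^{q-1}=\kappa$. Since
$\dot r/r=(p-1)/q$, formula \eqref{ydot} becomes
\[
\dot y=-\Big(p+\frac{1-p}{q}\Big)(y-J_\mu y).
\]
The scalar factor lies in $[1/q,1]$. Taking its primitive as a new time variable
gives the required solution.
\end{proof}

\subsection{The case $\rho_0=+\infty$}

Here the dynamic is close to the pure Newton flow $\dot v+v=0$, along which $u$
is constant. Bolte and Pauwels \cite{BP} showed that this flow may fail to
converge for a convex function on the plane. We use the same geometric idea,
namely sublevel sets whose highest points oscillate. Since $u$ is no longer
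constant, we must control its variation and choose the initial point suitably.

\begin{lem}\label{frozen}
Assume that $\rho$ is nonincreasing and $0\in C$. Consider a trajectory such that
$\|x(t)\|\le2\le r(t)$ for all $t$. Then $v(t)\to0$, and
\[
\|u(T)-u(t)\|\le10/r(t)\qquad\text{for }0\le t\le T .
\]
\end{lem}

\begin{proof}
We have $\dot r\ge0$ and, for $z=0$, $V_0\ge ra_0\ge0$. By \eqref{Vdot},
\[
\frac d{dt}\frac{V_0}{r^2}=\frac{\dot r\,(ra_0-2V_0)}{r^3}
-p\Big(1+\frac{a_0}r\Big)\le-p .
\]
Hence $\int_t^{+\infty}p\le V_0(t)/r(t)^2\le2/r(t)^2+2/r(t)\le3/r(t)$. By
\eqref{sformula}, $v(t)\to0$. Next, \eqref{ydot} gives
\[
\frac d{dt}\Big(u+\frac xr\Big)=\frac d{dt}\frac yr=-pu-\frac{\dot r}{r^2}\,x .
\]
So $u+x/r$ changes by at most $5/r(t)$ between the times $t$ and $T$, while $x/r$
changes by at most $4/r(t)$.
\end{proof}

\begin{thm}\label{super}
Assume that $\rho_0=+\infty$. There are a smooth coercive convex function $\Phi$
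on $\R^2$, and a bounded trajectory for $A=\nabla\Phi$, such that $x(t)$ has no
limit.
\end{thm}

\begin{proof}
The function $\rho$ is nonincreasing. Write $x=(x^{(1)},x^{(2)})$, and set
\[
\ell_1(x)=x^{(1)}-1,\qquad \ell_2(x)=-x^{(1)}-1,\qquad \ell_3(x)=-x^{(2)}-1,
\]
\[
\ell_n(x)=x^{(2)}-4^{-n}\big(2+(-1)^nx^{(1)}\big),\qquad
z_n=\big((-1)^n,\,3\cdot4^{-n}\big)\qquad(n\ge4).
\]
We have $\ell_j(z_n)\le0$ for all $j\le n$. Indeed this is clear for $j\le3$ and
for $j=n$, and $\ell_j(z_n)\le3\cdot4^{-n}-4^{-j}<0$ for $4\le j<n$. Apply Lemma
\ref{build} with $\eta_n=4^{-n-1}$, and with $\sigma_n$ so small that
$\rho(\sigma_n)\ge40/\eta_n$. By (a), $\Phi(z_n)\le c_n$. By (b), the set
$\{\Phi\le c_4\}$ lies in the ball of radius $2$ centered at the origin, so that
$\Phi$ is coercive. Moreover $r\ge40/\eta_4$ along any trajectory issued from
this set, and Lemma \ref{frozen} applies to it.

\emph{Choice of the initial point.} Since $\Phi(0)<c_4$, the map
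$x\mapsto x/\|x\|$ is a homeomorphism from the curve $G=\{\Phi=c_4\}$ onto the
unit circle. For $x_0\in G$, write $u(t;x_0)$ for the direction of the gradient
along the trajectory issued from $x_0$. It is continuous in $(t,x_0)$, by Theorem
\ref{exist}. Convexity gives $\ps{u(0;x_0)}{x_0}>0$. Hence $u(0;\cdot)$, and
therefore each $u(T;\cdot)$, is homotopic to the above homeomorphism. It follows
that $u(T;\cdot)$ maps $G$ onto the circle.

Put $\bar u=(0,1)$. For each integer $T$, choose $x_0^T\in G$ with
$u(T;x_0^T)=\bar u$, and let $x_0\in G$ be a cluster point of $(x_0^T)$. We apply
Lemma \ref{frozen} to the trajectory issued from $x_0^T$, and pass to the limit
by Theorem \ref{exist}. The trajectory issued from $x_0$ then satisfies
\[
\|u(t)-\bar u\|\le10/r(t)\qquad\text{for all }t\ge0 .
\]

\emph{Oscillation.} As $0<\Phi(x(t))\le2\|v(t)\|\to0$, there are times
$t_n\to+\infty$, $n\ge4$, with $\Phi(x(t_n))=c_n$. At the time $t_n$ we have
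$\|u-\bar u\|\le\eta_n/4$ and $\|x-z_n\|\le4$. Since $\Phi(z_n)\le\Phi(x)$,
convexity and the inequality $\ell_n(x)\le\eta_n$ give
\[
0\le\ps{u}{x-z_n}\le x^{(2)}-3\cdot4^{-n}+\eta_n
\le4^{-n}\big((-1)^nx^{(1)}-1\big)+2\eta_n .
\]
Thus $(-1)^nx^{(1)}(t_n)\ge1/2$ for all $n\ge4$.
\end{proof}

By composing $\Phi$ with the orthogonal projection onto a plane, this example can
be placed in any Hilbert space of dimension at least two. Theorems \ref{main},
\ref{sub} and \ref{super} can thus be summarized as follows.

\begin{thm}\label{iff}
Let $\Hs$ have infinite dimension. The following statements are equivalent:
\begin{itemize}
\item[(i)] for every maximal monotone operator with a zero, all trajectories of
${\rm(RN)}_\rho$ converge strongly;
\item[(ii)] for every smooth convex function with a minimizer, all trajectories
of ${\rm(RN)}_\rho$ converge strongly;
\item[(iii)] $0<\rho_0<+\infty$.
\end{itemize}
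For $\lambda=c\|v\|^\theta$, with $c>0$, they hold if and only if $\theta=1$.
\end{thm}

\section{Regularized Newton algorithms}

In this section $C\ne\emptyset$. An algorithm stops if it produces $v_k=0$, since
$x_k$ is then a solution. All statements concern the case where this never
happens.

\subsection{A discrete length estimate}

Consider pairs $v_k\in Ax_k$, $v_k\neq0$, which satisfy the following inexact
discretization of (RN):
\begin{equation}\label{scheme}
\lambda_k(x_{k+1}-x_k)+v_{k+1}-v_k+h_kv_k=w_k,\qquad\lambda_k>0,\quad0<h_k<1 .
\end{equation}
Set $u_k=v_k/\|v_k\|$, and
\begin{gather*}
r_k=\frac{(1-h_k)\|v_k\|}{\lambda_k},\qquad y_k=x_k+r_ku_k,\qquad
m_k=\frac{\|v_{k+1}\|}{\lambda_k},\qquad \pi_k=\max\{m_k-r_k,0\},\\
\epsilon_k=\frac{\|w_k\|}{\lambda_k},\qquad
E_n=\sum_{k<n}\big(2\epsilon_k+|r_{k+1}-r_k|\big),\qquad
P_n=\prod_{k<n}(1-h_k).
\end{gather*}
The summability of $\epsilon_k$ will play the role of Rockafellar's error
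criterion \cite{Ro}.

\begin{prop}\label{discrete}
{\rm(i)} For $z\in C$ and $n\ge0$, we have $\|x_n-z\|\le\|y_n-z\|$ and
\begin{equation}\label{dkey}
\|y_n-z\|^2+2\sum_{k<n}r_k\pi_k\le\big(\|y_0-z\|+E_n\big)^2 .
\end{equation}
This only requires $h_0,\dots,h_n\in\,]0,1[$.

{\rm(ii)} If $\inf r_k>0$ and $\sup E_n<+\infty$, then $(y_k)$ has a strong limit
$y_\infty$, $\|x_{k+1}-J_{1/\lambda_k}y_\infty\|\to0$, and $\|v_k\|/P_k$ has a
finite positive limit.

{\rm(iii)} If in addition $P_k\to0$, then $x_k\to\proj_Cy_\infty$ strongly.
\end{prop}

\begin{proof}
(i) The first inequality follows from $\ps{x_n-z}{u_n}\ge0$. Dividing
\eqref{scheme} by $\lambda_k$, we get
\[
\hat y_k:=x_{k+1}+m_ku_{k+1}=y_k+w_k/\lambda_k .
\]
By (R1), $x_{k+1}=J_{1/\lambda_k}\hat y_k$ and $x_k=J_{(1-h_k)/\lambda_k}y_k$.
Hence, by (R2) and (R1),
\begin{equation}\label{mk}
r_k=\|y_k-x_k\|\le\|y_k-J_{1/\lambda_k}y_k\|\le m_k+\epsilon_k .
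\end{equation}
Put $\check y_k=\hat y_k-\pi_ku_{k+1}=x_{k+1}+\min\{m_k,r_k\}u_{k+1}$. If
$\pi_k>0$, then $\ps{\check y_k-z}{u_{k+1}}\ge r_k$ by monotonicity. Using also
\eqref{mk}, we have in all cases
\begin{gather*}
\|\hat y_k-y_k\|=\epsilon_k,\qquad
\|\check y_k-z\|^2+2r_k\pi_k\le\|\hat y_k-z\|^2,\\
\|y_{k+1}-\check y_k\|\le\epsilon_k+|r_{k+1}-r_k| .
\end{gather*}
Let $Q_n$ be the square root of the left-hand side of \eqref{dkey}. For $S\ge0$,
the function $d\mapsto\sqrt{d^2+S}$ is $1$-Lipschitz. The three relations above
therefore give $Q_{k+1}\le Q_k+2\epsilon_k+|r_{k+1}-r_k|$, which proves
\eqref{dkey}.

(ii) By \eqref{dkey}, $\sum\pi_k<+\infty$. Since
$\|y_{k+1}-y_k\|\le\pi_k+E_{k+1}-E_k$, the sequence $(y_k)$ converges. The
sequence $(\hat y_k)$ has the same limit, and the second assertion follows from
(R1). Finally,
\[
\frac{\|v_n\|}{P_n}=\|v_0\|\prod_{k<n}\frac{m_k}{r_k}.
\]
The factors are positive, and $|m_k-r_k|\le\pi_k+\epsilon_k$ by \eqref{mk}. So
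the product has a finite positive limit.

(iii) We have $\lambda_k\le\|v_k\|/r_k\to0$, and (R3) applies.
\end{proof}

\begin{rem}
Take $w_k=0$, $h_k=h\in\,]0,1[$ and $\lambda_k=\|v_k\|/r$. Then $r_k$ is constant,
and \eqref{scheme} becomes
\[
x_{k+1}=J_{1/\lambda_k}\Big(x_k+\frac{1-h}{\lambda_k}\,v_k\Big),\qquad
v_{k+1}=(1-h)v_k-\lambda_k(x_{k+1}-x_k).
\]
For every maximal monotone operator with a zero, this iteration converges
strongly, and $\|v_k\|$ is equivalent to a multiple of $(1-h)^k$. The excluded
value $h=1$ gives the proximal point algorithm.
\end{rem}

\subsection{Polyak's damped iteration}

Let $A=F:\Hs\to\Hs$ be monotone and of class $C^1$. For $\gamma>0$, consider
\begin{equation}\label{polyak}
x_{k+1}=x_k-\gamma\|F(x_k)\|\,\big(F'(x_k)+\|F(x_k)\|\,I\big)^{-1}F(x_k).
\end{equation}
When $F=\nabla\Phi$ is $L$-Lipschitz and $\gamma=1/(2L)$, this is the damped step
of the regularized Newton method that R.~Polyak studied in $\R^n$ \cite{Po1},
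\cite[Section 8]{Po2}. Polyak takes a full step instead when an Armijo test
allows it; here the damped step is used at every iteration. Note that $x_{k+1}$
depends only on $x_k$, $F(x_k)$ and $F'(x_k)$.

\begin{thm}\label{thpolyak}
Assume that $C\neq\emptyset$, and that one of the following conditions holds:
\begin{itemize}
\item[(a)] $F=\nabla\Phi$ is $L$-Lipschitz, the convex function $\Phi$ has an
$M$-Lipschitz third derivative, and $\gamma\le1/L$;
\item[(b)] $F'$ is $M$-Lipschitz, and
$4\gamma\max\{\|F(x_0)\|,\,M(D+3)^2\}\le1$, where $D=\dist(x_0,C)$.
\end{itemize}
Then the sequence \eqref{polyak} converges strongly to a point of $C$, and
$k\|F(x_k)\|\to1/\gamma$.
\end{thm}

\begin{proof}
Set $v_k=F(x_k)$, $H_k=F'(x_k)$, $\lambda_k=\|v_k\|$, $h_k=\gamma\lambda_k$,
$d_k=x_{k+1}-x_k$ and $\Delta_k=-\ps{v_k}{d_k}$. The iteration reads
$(H_k+\lambda_kI)d_k=-h_kv_k$. When $h_k<1$, this is \eqref{scheme} with
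\[
w_k=v_{k+1}-v_k-H_kd_k,\qquad r_k=1-h_k .
\]
From $h_k\Delta_k=\lambda_k\|d_k\|^2+\ps{H_kd_k}{d_k}$ and
$\Delta_k\le\lambda_k\|d_k\|$ we deduce
\begin{equation}\label{p1}
\|d_k\|^2\le\gamma\Delta_k,\qquad\ps{H_kd_k}{d_k}\le\gamma\lambda_k\Delta_k,
\qquad\Delta_k/\lambda_k\le\|d_k\|\le h_k .
\end{equation}
Suppose $h_k\le1/2$. In the relation $v_{k+1}=(1-h_k)v_k-\lambda_kd_k+w_k$, we
first take the scalar product with $u_k$, and then use the triangle inequality.
This gives
$(1-h_k)\lambda_k+\Delta_k-\|w_k\|\le\lambda_{k+1}\le\lambda_k+\|w_k\|$, and
hence
\begin{equation}\label{p2}
\Delta_k/\lambda_k\le\pi_k+\epsilon_k,\qquad
h_{k+1}-h_k\le h_k\epsilon_k\le\epsilon_k/2 .
\end{equation}
Put $S_n=\sum_{k<n}\epsilon_k$. The variation of a positive sequence is at most
its first term plus twice the sum of its increases. So, if $h_k\le1/2$ for all
$k<n$,
\begin{equation}\label{p3}
h_n\le h_0+S_n/2,\qquad E_n\le h_0+3S_n .
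\end{equation}
We show that, in both cases, $h_k\le1/2$ and $(E_n)$ is bounded, after discarding
finitely many terms if necessary. Let $z=\proj_Cx_0$.

\emph{Case} (a). Set $\phi_k=\Phi(x_k)-\min\Phi>0$. By \eqref{p1},
\[
\phi_k-\phi_{k+1}\ge\Delta_k-\frac L2\|d_k\|^2\ge\frac{\Delta_k}2,\qquad
\Delta_k=h_k\ps{(H_k+\lambda_kI)^{-1}v_k}{v_k}
\ge\frac{\gamma\lambda_k^3}{L+\lambda_k}.
\]
Hence $\lambda_k\to0$, and we may assume that $h_k\le1/2$ for all $k$. For a unit
vector $\zeta$ and $t\in\R$, convexity gives
\[
0\le\ps{\nabla^2\Phi(x_k+t\zeta)d_k}{d_k}\le\ps{H_kd_k}{d_k}
+t\,\nabla^3\Phi(x_k)[d_k,d_k,\zeta]+\tfrac M2t^2\|d_k\|^2 .
\]
Therefore $|\nabla^3\Phi(x_k)[d_k,d_k,\zeta]|^2\le2M\|d_k\|^2\ps{H_kd_k}{d_k}$,
a known inequality (see \cite{Ne}). Taylor's formula, \eqref{p1} and the
boundedness of $(\lambda_k)$ yield a constant $K$ such that
\[
\|w_k\|\le\sqrt{M/2}\;\|d_k\|\,\ps{H_kd_k}{d_k}^{1/2}+\tfrac M6\|d_k\|^3
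\le K\sqrt{\lambda_k}\,\Delta_k .
\]
Put $R_n=\|y_0-z\|+E_n$. For $k\le n$, Proposition \ref{discrete}(i) gives
$\phi_k\le\lambda_k\|x_k-z\|\le\lambda_kR_n$. Thus
\[
\epsilon_k\le\frac{K\Delta_k}{\sqrt{\lambda_k}}
\le2K\sqrt{R_n}\;\frac{\phi_k-\phi_{k+1}}{\sqrt{\phi_k}}
\le4K\sqrt{R_n}\,\big(\sqrt{\phi_k}-\sqrt{\phi_{k+1}}\big).
\]
By \eqref{p3}, $R_n\le\|y_0-z\|+h_0+12K\sqrt{\phi_0R_n}$. So $(R_n)$ and $(E_n)$
are bounded.

\emph{Case} (b). Here $h_0\le1/4$ and $\gamma M\le1$. By \eqref{p1},
$\epsilon_k\le M\|d_k\|^2/(2\lambda_k)\le\gamma M\Delta_k/(2\lambda_k)$. When
$h_k\le1/2$, we deduce from \eqref{p1} and \eqref{p2} that
\[
\epsilon_k\le1/4,\qquad\epsilon_k\le\gamma M\pi_k .
\]
We prove by induction that $h_0,\dots,h_n\le1/2$ and $S_n\le1/4$. This holds for
$n=0$. If it holds for $n$, then $S_{n+1}\le1/2$, and \eqref{p3} gives
$h_{n+1}\le1/2$ and $E_{n+1}\le2$. Since $\|y_0-z\|\le D+1$ and $2r_k\ge1$,
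inequality \eqref{dkey} shows that $\sum_{k\le n}\pi_k\le(D+3)^2$. Hence
$S_{n+1}\le\gamma M(D+3)^2\le1/4$. This completes the induction, and $E_n\le2$
for all $n$.

\emph{Conclusion.} By Proposition \ref{discrete}(ii), $\lambda_k/P_k\to c>0$. If
$P_k$ had a positive limit, so would $h_k=\gamma\lambda_k$, which forces
$P_k\to0$. Therefore $P_k\to0$, and $(x_k)$ converges strongly to a point of $C$.
Moreover
\[
\frac1{P_{k+1}}-\frac1{P_k}=\frac{\gamma\lambda_k}{(1-h_k)P_k}\to\gamma c .
\]
So $kP_k\to1/(\gamma c)$, and $k\lambda_k\to1/\gamma$.
\end{proof}

\subsection{A proximal Newton method with backtracking}

The steps of \eqref{polyak} are short, and $\gamma$ depends on the problem. A
line search removes both drawbacks, and also allows for constraints. Let
$A=F+B$, where $F:\Hs\to\Hs$ is monotone and of class $C^1$, and $B$ is maximal
monotone. Choose $r>0$ and $v_0\in Ax_0$, and set $t_0=\tau_{-1}=1$.

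At iteration $k$, for a trial value $\tau>0$, set
$\lambda=e^{-\tau}\|v_k\|/r$. Let $d$ be the unique solution of
\begin{equation}\label{subpb}
e^{-\tau}v_k\in F(x_k)+F'(x_k)d+\lambda d+B(x_k+d),
\end{equation}
and put $w=F(x_k+d)-F(x_k)-F'(x_k)d$. When $B=0$, \eqref{subpb} is one linear
system. Let $\tau_k$ be the first of the values
$2\tau_{k-1},\tau_{k-1},\tau_{k-1}/2,\dots$ for which
\begin{equation}\label{test}
\|w\|\le e^{-\tau}\|v_k\|\,\frac{\tau}{t_k(t_k+\tau)} .
\end{equation}
With the corresponding $\lambda_k,d_k,w_k$, set
\[
x_{k+1}=x_k+d_k,\qquad v_{k+1}=e^{-\tau_k}v_k-\lambda_kd_k+w_k,\qquad
t_{k+1}=t_k+\tau_k .
\]
By \eqref{subpb}, $v_{k+1}\in Ax_{k+1}$.

\begin{thm}\label{thback}
Assume that $C\neq\emptyset$.
\begin{itemize}
\item[(i)] Each line search terminates, and $(x_k)$ converges strongly to some
$x_\infty\in C$.
\item[(ii)] If $F'$ is Lipschitz, then $\|v_k\|=O\big((\log k)^2/k\big)$.
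\item[(iii)] If $F'$ is Lipschitz and $F'(x_\infty)$ is strongly monotone, then
$\|v_{k+1}\|/\|v_k\|\to0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Since $v_k-F(x_k)\in Bx_k$, the monotonicity of $B$ and \eqref{subpb} give
\begin{equation}\label{dbound}
\lambda\|d\|^2+\ps{F'(x_k)d}{d}\le(1-e^{-\tau})\|v_k\|\,\|d\| .
\end{equation}
In particular $\|d\|\le r(e^\tau-1)$, which is at most $2r\tau$ for $\tau\le1$.
Hence $w=o(\tau)$ as $\tau\to0$, and the line search terminates. More precisely,
if \eqref{test} holds at iteration $k$ for all $\tau\le\bar\tau_k$, then
\begin{equation}\label{taumin}
\tau_k\ge\min\{2\tau_{k-1},\ \bar\tau_k/2\}.
\end{equation}
The iterates satisfy \eqref{scheme} with $h_k=1-e^{-\tau_k}$, $r_k=r$ and
$P_k=e^{1-t_k}$. By \eqref{test}, $\epsilon_k\le r(1/t_k-1/t_{k+1})$. So
Proposition \ref{discrete}(ii) applies, and
\begin{equation}\label{vk}
e^{t_k}\|v_k\|\ \text{ has a finite positive limit.}
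\end{equation}

Suppose that $(t_k)$ is bounded. Then $\tau_k\to0$, while $\|v_k\|$ and
$\lambda_k$ have positive limits. By Proposition \ref{discrete}(ii) and (R2),
$(x_k)$ converges strongly to some $\bar x$. For $\tau\le1$, the right-hand side
of \eqref{test} is at least a fixed positive multiple of $\tau$. Since $F'$ is
continuous at $\bar x$ and $\|d\|\le2r\tau$, there is $\bar\tau>0$ such that
\eqref{test} holds for all $\tau\le\bar\tau$ and all large $k$. By
\eqref{taumin}, this contradicts $\tau_k\to0$. Thus $t_k\to+\infty$, and
Proposition \ref{discrete}(iii) gives the result.

(ii) Let $M$ be a Lipschitz constant of $F'$. For $\tau\le1$ we have
$\|w\|\le2Mr^2\tau^2$. By \eqref{vk}, we can therefore take
$\bar\tau_k=2\kappa e^{-t_k}/t_k^2$ with a small $\kappa>0$. This sequence is
decreasing, and we may assume $\tau_0\ge\bar\tau_0/2$. By \eqref{taumin} and
induction, $\tau_k\ge\kappa e^{-t_k}/t_k^2$ for all $k$. Hence
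\[
t_{k+1}^2e^{t_{k+1}}\ge t_k^2e^{t_k}(1+\tau_k)\ge t_k^2e^{t_k}+\kappa ,
\]
and $e^{-t_k}\le t_k^2/(\kappa k)$. Considering separately the cases
$t_k\le\log k$ and $t_k>\log k$, we get $e^{-t_k}=O((\log k)^2/k)$. We conclude
with \eqref{vk}.

(iii) For large $k$, the operators $F'(x_k)$ are strongly monotone with a common
constant $\nu>0$. By \eqref{dbound}, $\|d\|\le\min\{1,\tau\}\|v_k\|/\nu$, so that
$\|w\|\le M\tau\|v_k\|^2/(2\nu^2)$. In view of \eqref{vk}, the test \eqref{test}
holds for all $\tau\le t_k/2$ when $k$ is large. By \eqref{taumin},
$\tau_k\to+\infty$. Finally, $\|v_{k+1}\|/\|v_k\|$ is equivalent to
$e^{-\tau_k}$, again by \eqref{vk}.
\end{proof}

\section{Perspective}

The following questions remain open.
\begin{enumerate}
\item Does Theorem \ref{thpolyak}(a) hold when the Hessian is merely Lipschitz,
or when full steps are accepted through an Armijo test as in \cite{Po2}?
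\item Which nonmonotone functions $\rho$, and which velocity feedbacks of the
type considered in \cite{ARS}, give strong convergence for every operator?
\item Which source conditions yield rates for $\|x(t)-x_\infty\|$, and for the
error in Theorem \ref{noise}?
\item Is there a version of Theorem \ref{main} for accretive operators in Banach
spaces?
\end{enumerate}

\end{document}
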